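\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\fg}{\mathfrak g}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\begin{center}
{\large\bf Exact Closures of the Generalized Rate-Code Model\\
for Finite and Infinite Neuron Ensembles}
\end{center}
\begin{center}
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
We have determined when the response of an ensemble of noisy rate neurons to a time-dependent input is described exactly by finitely many ordinary differential equations. We treat Hasegawa's model on the real line, with smooth coefficients, nowhere vanishing noise, and conditions on growth and initial moments. The macroscopic variables need not be moments, and their equations are required to hold for only one initial distribution. Reductions of the Ott--Antonsen type are therefore admitted. For an infinite ensemble that has stationary distributions, the mean rate closes if and only if the It\^o drift is affine. The mean and variance close if and only if, in addition, the diffusion coefficient is a polynomial of degree at most two. The mean and a nonaffine Lipschitz readout close only for the Ornstein--Uhlenbeck process. If stationary distributions are not assumed, the list for the mean has exactly three more families, all with periodic coefficients. For a {\it finite} ensemble of $N\geq2$ coupled neurons with a standard sigmoid gain, the mean never closes, even with linear relaxation and additive noise. In each case where closure fails, every fixed number of variables leaves a positive error which no choice of equations can remove.
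\end{abstract}

\section{Introduction}

A cortical population contains a great many noisy neurons, but its activity is usually modeled by a handful of variables \cite{WC}. Hasegawa \cite{H07} introduced a rate-code model in which such a reduction can be examined in detail. Each neuron obeys a Langevin equation with an arbitrary relaxation function $F$, an arbitrary multiplicative noise function $G$, and a gain function $H$. With the augmented moment method (AMM) \cite{H03}, he replaced the $N$ stochastic equations by three deterministic differential equations (DEs). Their variables are the mean rate $\mu$, the local fluctuation $\gamma$ and the global fluctuation $\rho$. He identified the neglect of higher moments, which restricts the method to weak noise, as a drawback. One may ask whether the drawback can be removed by taking more variables, or better ones.

Many approximate closures have been developed \cite{RT,Kuehn,CD}, and center manifolds give rigorous reductions near bifurcation points \cite{FV}. Three kinds of exact reduction are well known.
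(1) Linear units with additive noise keep a Gaussian distribution \cite{THF}.
(2) The moment equations terminate for Pearson diffusions and other polynomial processes \cite{FS,CKT}.
(3) Sinusoidally driven phase oscillators and quadratic integrate-and-fire neurons have the Watanabe--Strogatz, Ott--Antonsen and Lorentzian reductions \cite{WS,OA,MPR}. The Ott--Antonsen reduction persists under Cauchy noise \cite{TP}.

The third kind shows why the question is not settled by looking at the moment equations. There the hierarchy is infinite, and yet a special nonlinear family of distributions is invariant under every input. Particular schemes have been ruled out; for example, finite truncations of the circular cumulant series beyond the Ott--Antonsen one are inadmissible \cite{GD}. We know of no earlier classification for the model of Ref.~\cite{H07} that allows arbitrary variables and a specially chosen initial distribution.

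Our aim is to give this classification, for smooth coefficients on the real line and nowhere vanishing noise, under the growth and moment conditions of Sec.~2.1. Theorems 1 and 2 treat $N=\infty$. If the neuron has stationary distributions, only the closures (1) and (2) occur. Otherwise there are also periodic models whose mean closes, some of them only on a special invariant family of distributions. Theorem 3 shows that a finite coupled ensemble with a sigmoid gain, such as the one used in Ref.~\cite{H07}, has no closure at all.

Several ideas are borrowed. The principle that a finite-dimensional realization bounds the rank of a Lie algebra comes from control theory \cite{Jak,Fliess}. It has been used to exclude finite-dimensional filters \cite{HMS,CM} and to study interest-rate models \cite{BS}. The use of the Borsuk--Ulam theorem for lower bounds comes from approximation theory \cite{DHM}. The termination of Fourier series behind the periodic examples is familiar from Ince's equation and from quasi-exactly solvable operators \cite{MW,Tur}.

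The difficulty here is that one sees only one or two averages, starting from one arbitrary distribution. We exploit the fact that the input enters the rate equation additively. Analytic continuation in its amplitude turns weak inputs into translations of the rate. The observable functions then form a translation-invariant space, whose Fourier spectrum is strongly constrained by the Lie algebra.

In Sec.~2 we define the model, state the three theorems, and prove them first for infinite and then for finite populations. Section 3 gives examples and consequences for the AMM. Section 4 summarizes the results and their limits.

\section{Closure of neuron ensembles}

\subsection{Generalized rate-code model}

The model of Ref.~\cite{H07} with a common input $I(t)$ is
\begin{equation}\label{model}
dr_i=[F(r_i)+H(u_i+I(t))]\,dt+\alpha G(r_i)\circ dW_i+\beta\,dB_i,
\qquad u_i=\frac{w}{N-1}\sum_{j\neq i}r_j,
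\end{equation}
where the $W_i$ and $B_i$ are independent Brownian motions. The diffusion coefficient and the It\^o drift are
\begin{equation}
D=\tfrac12(\alpha^2G^2+\beta^2),\qquad b=F+\tfrac12D'.
\end{equation}
If Eq.~\eqref{model} is read in the It\^o sense, one takes $b=F$. We write
\[
R=\frac1N\sum_i r_i,\qquad \mu=\av R,\qquad
\gamma=\frac1N\sum_i\av{(r_i-\mu)^2},\qquad \rho=\av{(R-\mu)^2}.
\]
By $N=\infty$ we mean the mean-field equation
\begin{equation}\label{mf}
dr=[b(r)+h(t)]\,dt+\sqrt{2D(r)}\,dW,\qquad h(t)=H(w\mu(t)+I(t)),
\end{equation}
in which $\mu$ and $\gamma$ are the mean and variance of $r$. We call $h$ the {\it drive}. Rates take values in $\R$, as they do for the Gaussian and $q$-Gaussian distributions of Ref.~\cite{H07}.

Let $C_b^\infty$ denote the smooth functions that are bounded together with each derivative. We fix one initial distribution $p_0$, on $\R$ or on $\R^N$. Throughout, $H\in C_b^\infty$ is nonconstant, $b$ and $D$ are smooth, and
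\begin{equation}\label{ass}
\inf D>0,\qquad \sup|D''|<\infty,\qquad \sup b'<\infty.
\end{equation}
We also assume that we are in one of the following classes.

\medskip\noindent
{\bf Class I} $\;b',D''\in C_b^\infty$, and $p_0$ has a finite fourth moment.

\noindent
{\bf Class II} Every derivative of $b$ and $D$ has polynomial growth, and $p_0$ has all moments.

\medskip\noindent
Class I allows $G(x)=x$ together with initial distributions having power-law tails. Class II allows, for example, $F(x)=x-x^3$.

Conditions \eqref{ass} make $\sqrt{2D}$ Lipschitz. We use the following standard facts \cite{Krylov,Cerrai}, valid on bounded time intervals for bounded drives, and likewise for Eq.~\eqref{model}. The solution starting at $x$ is unique, with $q$th moments at most $C_q(1+|x|^q)$. It is Lipschitz in mean square with respect to $x$ and to the drive. Its derivatives in $x$ have moments that are bounded in class I and polynomially bounded in class II. Under a constant input it has a smooth positive density at positive times.

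A {\it system of dimension $n$} is
\begin{equation}\label{sys}
\frac{dz}{dt}=V(t,z,I(t)),\qquad z(0)=z_0\in\R^n,\qquad \tilde y(t)=\Phi(t,z(t)),
\end{equation}
where $V$ and $\Phi$ are continuous and locally Lipschitz in $z$. They may depend on $p_0$, on $N$ and on all parameters. Inputs are piecewise continuous. Let $y(t)$ be an output of the ensemble, such as $\mu$ or $(\mu,\gamma)$.
\begin{itemize}
\item We say that $y$ {\it closes} if some system \eqref{sys} gives $\tilde y(t)=y(t)$ for all inputs and all $t\geq0$.
\item We say that $y$ is {\it irreducible} if for every $n$ there are $T,A,\varepsilon>0$ with the following property. For every system of dimension $n$, some input with $|I|\leq A$ gives $|\tilde y(t)-y(t)|\geq\varepsilon$ at some $t\leq T$.
\end{itemize}
A blow-up of $z$ counts as an infinite error. An irreducible output does not close.

\subsection{Classification}

For a constant drive $h$, the unnormalized stationary density of Eq.~\eqref{mf} is
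\begin{equation}\label{stat}
\pi_h(x)=\frac1{D(x)}\exp\int_0^x\frac{b(s)+h}{D(s)}\,ds.
\end{equation}
This is Eq.~(11) of Ref.~\cite{H07}. We call the model {\it Ornstein--Uhlenbeck} (OU) if $b$ is affine and $D$ is constant.

\begin{theorem}
Let $N=\infty$, and let $\pi_h$ be integrable for all $h$ in some open interval.
\begin{itemize}
\item[(a)] The mean $\mu$ closes if and only if $b$ is affine.
\item[(b)] The pair $(\mu,\gamma)$ closes if and only if $b$ is affine and $D$ is a polynomial of degree at most two.
\item[(c)] Let $\phi$ be Lipschitz and not affine. The pair $(\mu,\av{\phi(r)})$ closes if and only if the model is OU. For $w=0$ the same holds for $\av{\phi(r)}$ alone.
\end{itemize}
Each of these outputs is irreducible whenever it does not close.
\end{theorem}

For the mean we can drop the hypothesis on $\pi_h$. Put $e_\xi(x)=e^{i\xi x}$, $\av{p,f}=\int f\,dp$ and $\hat p(\xi)=\av{p,e_\xi}$.

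\begin{theorem}
Let $N=\infty$. The mean closes if and only if one of the following holds, with real constants $c,d_0,d_1,\varphi$, with $k>0$ and with an integer $m$.
\begin{itemize}
\item[(i)] $b$ is affine.
\item[(ii)] $D=d_0+d_1\cos(kx+\varphi)$ and $b=c-mD'$, where $m\geq1$.
\item[(iii)] $D=d_0+d_1\cos(kx+\varphi)$ and $b=c+mD'$, where $m\geq2$, and $\hat p_0(jk)=0$ for all integers $j\geq m$.
\item[(iv)] $D$ has period $2\pi/k$, $b=c+D'$, and $\hat p_0(jk)=0$ for all integers $j\geq1$.
\end{itemize}
In every other case the mean is irreducible.
\end{theorem}

\begin{theorem}
Let $2\leq N<\infty$ and $w\neq0$. Suppose that $H'$ is integrable and that its Fourier transform is nonzero on a dense set. Then the mean is irreducible, for all $b$, $D$ and $p_0$ in class I or II.
\end{theorem}

The gain $H(x)=x/\sqrt{1+x^2}$ of Ref.~\cite{H07} satisfies this hypothesis, since the transform of $H'$ is $2|\xi|K_1(|\xi|)>0$. So do the logistic function, $\tanh x$ and $\arctan x$.

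\subsection{Infinite populations}

Let $\phi$ be a Lipschitz function or $x^2$. In Secs.~2.3.1--2.3.3 we assume that $(\mu,\av\phi)$ is {\it not} irreducible, and we fix an $n$ for which the defining property fails. If $w=0$, it suffices to assume this of $\av\phi$.

\subsubsection{Observables}

We first regard the drive as a free step function of arbitrary real amplitude. Put
\[
\partial=\frac d{dx},\quad L=D\partial^2+b\partial,\quad
\tau_af(x)=f(x+a),\quad P_t^hf(x)=\mathbb E[f(r(t))\mid r(0)=x],
\]
and $P_t=P_t^0$. With $a(t)=\int_0^th$, the process $Y=r-a$ satisfies
\begin{equation}\label{frame}
dY=b(Y+a(t))\,dt+\sqrt{2D(Y+a(t))}\,dW.
\end{equation}
This equation makes sense for every bounded measurable $a$, and its moment bounds depend on $a$ only through $\sup|a|$. By localization and Gronwall's inequality, bounded $L^1$ convergence of $a$ implies convergence of $Y(t)$ in probability, locally uniformly in the starting point. In particular, a short pulse of area $a$ acts in the limit as $\tau_a$.

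Let $\cO$ be the closed complex span of $1$ and all functions $P_t^h\phi$, $t\geq0$, in the norm $\sup|f(x)|/(1+x^4)$. The generators are continuous and have at most quadratic growth. Prefixing a zero drive or a short pulse shows that $\cO$ is invariant under $P_t$ and $\tau_a$. It is therefore invariant under convolution with Schwartz functions $\psi$. We set
\[
\cV=\cO\cap C_b^\infty.
\]
Since $\psi*f^{(j)}=\psi^{(j)}*f$, we have
\begin{equation}\label{bdd}
f\in\cO,\quad f^{(j)}\in L^\infty
\quad\Longrightarrow\quad \psi*f^{(j)}\in\cV.
\end{equation}

A {\it protocol} is a list $\theta=(a_0,t_1,a_1,\dots,t_l,a_l)$ with $l\geq1$ and all $t_j>0$. It produces a distribution $p_\theta$, given by
\begin{equation}
M_f(\theta)=\av{p_\theta,f}
=\av{p_0,\tau_{a_0}P_{t_1}\tau_{a_1}\cdots P_{t_l}\tau_{a_l}f}.
\end{equation}
Thus a protocol corresponds to a step function $a$ in Eq.~\eqref{frame}, together with a final translation.

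Let $\cB$ consist of the smooth functions whose derivatives of every order $j\geq0$ are $O(1+x^2)$ in class I, or have polynomial growth in class II. A sequence converges in $\cB$ if each derivative converges locally uniformly and obeys one such bound along the sequence. The facts recalled in Sec.~2.1 show that $P_t$ acts continuously on $\cB$, with $dP_tf/dt=P_tLf$. In class I the same holds with $1+x^2$ replaced by $1$ or $1+x^4$, and each factor $L$ costs two powers of $x$.

It follows that $M_f$ is $C^2$ for $f\in C_b^\infty$ and $C^1$ for $f\in\cB$, up to the boundary $t_j=0$. Moreover, if $X$ is a differential operator with coefficients in $\cB$, then $dM_f(\theta)$ and $M_{Xf}(\theta)$ are continuous in $f\in\cB$.

Let $T_\theta$ be the span of the functionals $f\mapsto\partial M_f(\theta)/\partial\theta_j$ on $\cV$.

\begin{lemma}\label{rank}
$\dim T_\theta\leq n+1$ for every protocol.
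\end{lemma}

\begin{proof}
Suppose that $\dim T_\theta\geq n+2$. Fixing the total time $t=\sum t_j$ lowers the rank by at most one. Hence there are real $f_0,\dots,f_n\in\cV$ and a closed $(n+1)$-dimensional ball of protocols of total time $t$ on which $M=(M_{f_0},\dots,M_{f_n})$ is an embedding. By the invariance of the Brouwer degree, every continuous map uniformly close to $M$ has an image with nonempty interior.

We approximate these protocols by drives. Take a fine grid on $[0,t]$. Replace the step function $a$ by the piecewise linear function that equals $0$ at time $0$, equals $\sum a_j$ at time $t$, and at every other grid point equals the average of $a$ over the preceding cell. Its slopes $\mathbf h(\theta)$ are continuous in $\theta$. By Eq.~\eqref{frame}, the resulting averages of the $f_j$ approach $M$ uniformly as the grid is refined. Next approximate each $f_j$ by a finite real combination of the generators of $\cO$. This changes the averages uniformly little, because fourth moments are bounded.

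Let $y_j(\mathbf h)$ be the final value of $\av\phi$ when the drive $\mathbf h$ is followed by the $j$th of the finitely many drives $k_j$ that occur in these generators. We have shown that an affine function of $(y_j(\mathbf h))_j$ takes all values in an open subset of $\R^{n+1}$. By Sard's theorem, some minor of order $n+1$ of $\partial y/\partial\mathbf h$ is not identically zero.

This minor is an entire function of all amplitudes of $\mathbf h$ and of the $k_j$. Indeed, Girsanov's formula gives
\[
\av{p_0,P_s^h\phi}
=\mathbb E\left[\phi(r(s))\exp\left(\int_0^s\frac{h\,dW}{\sqrt{2D(r)}}
-\int_0^s\frac{h^2\,dt}{4D(r)}\right)\right],
\]
where $r$ is undriven on the right, and $1/D$ is bounded. Choose an open interval $\mathcal J$ on which $H$ has a smooth inverse branch. The minor is then nonzero at some point where all amplitudes lie in $\mathcal J$. By the inverse function theorem there is a continuous family of drives $\mathbf h_v$, indexed by the unit sphere of $\R^{n+1}$ and with values in $\mathcal J$, such that
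\begin{equation}\label{anti}
\max_j|y_j(\mathbf h_v)-y_j(\mathbf h_{-v})|\geq\delta>0\qquad\text{for all }v.
\end{equation}

A drive $h$ with values in $\mathcal J$ is produced in Eq.~\eqref{mf} by the input $I=H^{-1}(h)-w\mu^h$, where $\mu^h$ is the mean under $h$. For the drives just constructed, including their continuations, these inputs have a common bound $A$ and a common time horizon $T$. They depend continuously on $v$.

Take a system of dimension $n$ whose error for this $A$ and $T$ is less than $\varepsilon$. Its state $z(t)$ is a continuous map from the $n$-sphere to $\R^n$. By the Borsuk--Ulam theorem, it has the same value at some $v$ and $-v$. Choose $j$ as in Eq.~\eqref{anti}, and continue both experiments with the input that produces $k_j$ after $\mathbf h_v$. The system gives the same output in both, so the true outputs differ by at most $2\varepsilon$ from time $t$ on. In particular, the drive in the second experiment differs from $k_j$ by at most $2|w|\|H'\|_\infty\varepsilon$. Its final value of $\av\phi$ therefore differs from $y_j(\mathbf h_{-v})$ by $O(\varepsilon)$.

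Thus $\delta\leq C\varepsilon$, with $C$ independent of the system. This contradicts the choice of $n$.
\end{proof}

\subsubsection{Lie algebra}

Let $\overline\cV$ be the smallest subspace of $\cB$ that contains $\cV$ and is closed under convergence in $\cB$. For $a\in\R$ and a Schwartz function $\psi$, put
\[
L_a=\tau_aL\tau_{-a}=D(x+a)\partial^2+b(x+a)\partial,\qquad
L_\psi=(\psi*D)\partial^2+(\psi*b)\partial.
\]
If $f\in\cV$, mollification and Eq.~\eqref{bdd} give $P_tf\in\overline\cV$. Hence $Lf=\lim_{t\to0}(P_tf-f)/t$ lies in $\overline\cV$. By translation and integration, so do $L_af$ and $L_\psi f$. Also $\partial\cV\subset\cV$.

Call a commutator $[X,Y]$ {\it admissible} if we are in class II, or if one of its factors has coefficients in $C_b^\infty$. Let $\fg$ be the smallest complex space of operators that contains $\partial$, all $L_a$ and all $L_\psi$, and is closed under admissible commutators. Its elements have coefficients in $\cB$ and annihilate constants.

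Every element of $\fg$ maps $\cV$ into $\overline\cV$. In class II, an operator with this property is continuous on $\cB$ and so preserves $\overline\cV$. In class I we have $\overline\cV\subset\cO$, so an operator with this property and with coefficients in $C_b^\infty$ preserves both $\cV$ and $\overline\cV$. In either class the property passes to admissible commutators.

\begin{lemma}\label{lie}
For every protocol $\theta$, the functionals $f\mapsto\av{p_\theta,Xf}$ on $\cV$, with $X\in\fg$, span a space of dimension at most $n+1$.
\end{lemma}

\begin{proof}
Suppose that a determinant $\det\av{p_\theta,X_if_j}$ of order $n+2$ is nonzero for some protocol. Among protocols of all lengths for which it is nonzero, choose one that maximizes $n_*=\dim T_\theta$. Lemma \ref{rank} gives $n_*\leq n+1$. On a neighborhood $U$, the determinant remains nonzero, the dimension remains $n_*$, and one fixed minor of order $n_*$ of the derivatives of the $M_f$ remains nonzero.

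Call $X\in\fg$ {\it tangent} if $f\mapsto M_{Xf}(\theta)$ belongs to $T_\theta$ for every $\theta\in U$. Differentiation in $a_l$ shows that $\partial$ is tangent. Now append $\tau_aP_s\tau_{-a}$ to $\theta\in U$. For small $s>0$ the determinant is still nonzero, so the longer protocol has rank at most $n_*$. Letting $s\to0$ shows that $L_a$ is tangent. Since $T_\theta$ is finite-dimensional, $L_\psi$ is tangent as well.

For a tangent $X$, Cramer's rule applied to the fixed minor gives a $C^1$ complex vector field $V_X$ on $U$ with
\[
V_XM_f=M_{Xf}\qquad(f\in\cV).
\]
By continuity, this identity holds for $f\in\overline\cV$. If $X$ and $Y$ are tangent and $f\in\cV$, then $M_f$ is $C^2$ and
\[
[V_X,V_Y]M_f=V_XM_{Yf}-V_YM_{Xf}=M_{[X,Y]f}.
\]
So admissible commutators of tangent operators are tangent. All of $\fg$ is therefore tangent, and the determinant vanishes, a contradiction.
\end{proof}

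For a tempered distribution $f$, let $\spec f$ be the support of its Fourier transform, with the convention $\spec e_\xi=\{\xi\}$. Put
\[
\Sigma=\spec b\cup\spec D.
\]
This set is closed and symmetric. It contains $0$ because $D>0$.

\begin{lemma}\label{alg}
If $\Sigma$ has no accumulation point and the model is not OU, then $\fg$ contains constant-coefficient operators of arbitrarily high order.
\end{lemma}

\begin{proof}
Suppose not, and let $q(\partial)\in\fg$ have the largest order $\nu\geq1$. Choose a Schwartz function $\psi\geq0$ of integral one whose spectrum meets $\Sigma$ only at $0$. Then
\[
K=L_\psi=D_0\partial^2+b_0\partial
\]
has polynomial coefficients, and $D_0>0$.

{\it Step 1: $D_0$ is constant and $b_0$ is affine.}
Write a nonzero element of $\fg$ with polynomial coefficients as $x^js(\partial)$ plus terms of lower degree in $x$. Here $s\neq0$ and $s(0)=0$. Commuting $j$ times with $q(\partial)$ gives $j!\,q'(\partial)^js(\partial)$. Hence
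\begin{equation}\label{deg}
\deg s+j(\nu-1)\leq\nu.
\end{equation}
If $\nu\geq2$, then either $j=0$, or $j=\deg s=1$. Applied to $K$, this proves the claim.

If $\nu=1$, Eq.~\eqref{deg} says that $s(\partial)$ is always a multiple of $\partial$. In particular $d=\deg b_0$ exceeds $e=\deg D_0$, and we have only to exclude $d\geq2$. That case can arise only in class II, where all commutators are admissible. The operators
\[
K_j=D_0^{(j)}\partial^2+b_0^{(j)}\partial,\qquad 1\leq j\leq d,
\]
belong to $\fg$ and have degree $d-j$ in $x$. By subtracting leading terms, we see that they span all polynomial elements of $\fg$ of degree less than $d$ in $x$. One of their combinations is $E=x\partial+c\partial^2$, where $c\neq0$ is possible only if $e=d-1$.

The operator $[E,K]-(d-1)K$ has degree less than $d$ in $x$, so it is a combination of the $K_j$. Its third-order term $2cD_0'\partial^3$ must vanish, which forces $c=0$. Its second-order coefficient is then $xD_0'-(d+1)D_0$, a nonzero polynomial of degree $e$. No combination of the derivatives $D_0^{(j)}$, $j\geq1$, has that degree. This proves the claim.

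{\it Step 2: $\Sigma=\{0\}$.}
Suppose that $0\neq\omega\in\Sigma$. Near $\omega$, the transforms of $b$ and $D$ are finite combinations of derivatives of a Dirac mass. Let $l$ be the highest order that occurs. Choose $\psi$ whose transform is supported close to $\omega$ and equals $(\xi-\omega)^l$ near it. We obtain
\[
X=L_\psi=e_\omega s(\partial)\in\fg,\qquad
\bar X=e_{-\omega}\bar s(\partial)\in\fg,\qquad \deg s\geq1.
\]
For nonconstant polynomials $s_1$ and $s_2$,
\begin{equation}\label{br}
[e_{-\omega}s_1(\partial),e_\omega s_2(\partial)]
=s_1(\partial+i\omega)s_2(\partial)-s_2(\partial-i\omega)s_1(\partial),
\end{equation}
and the right side has order exactly $\deg s_1+\deg s_2-1$.

Each commutation of $X$ with $q(\partial)$ multiplies $s(\partial)$ by $q(\partial+i\omega)-q(\partial)$, which has order $\nu-1$. If $\nu\geq2$, Eq.~\eqref{br} thus gives constant-coefficient operators of unbounded order. So $\nu=1$. Equation \eqref{br} for $[\bar X,X]$ then gives $\deg s=1$, and we may take $X=e_\omega\partial$. Using Step 1, we compute
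\[
[K,X]=e_\omega\{2i\omega D_0\partial^2+(i\omega b_0-b_0'-\omega^2D_0)\partial\},
\]
\[
[\bar X,[K,X]]+2\omega^2K=-4\omega^2D_0\partial^2+c'\partial
\]
with a constant $c'$. This contradicts $\nu=1$.

By Step 2, $b$ and $D$ are polynomials. They have the same degrees as $b_0$ and $D_0$, so the model is OU by Step 1, contrary to the hypothesis.
\end{proof}

\subsubsection{Spectrum of the observables}

Let $S$ be the closure of $\bigcup_{f\in\cV}\spec f$, and let $S'$ be its set of accumulation points. The set $S$ is symmetric and contains $0$. It contains the spectrum of every element of the closure of $\cV$ in the tempered distributions, and in particular of every element of $\overline\cV$.

We use Wiener's theorem in the following form \cite[Theorem 9.3]{Rudin}: if $v\in L^1$, $f\in L^\infty$ and $v*f=0$, then the Fourier transform of $v$ vanishes on $\spec f$. For $X\in\fg$, the convolution of $X^*p_\theta$ with a Gaussian is in $L^1$. Since $\cV$ is invariant under translations and convolutions, we obtain
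\begin{equation}\label{wiener}
\av{p_\theta,Xf}=0\ \text{ for all }f\in\cV
\quad\Longrightarrow\quad
\av{p_\theta,Xe_\xi}=0\ \text{ for all }\xi\in S.
\end{equation}

\begin{lemma}\label{shift}
Let $\omega\in\Sigma$. If $0\neq\xi\in S$ and $\xi+\omega\notin S$, then
\begin{equation}\label{exc}
\omega\notin\spec(b+i\xi D).
\end{equation}
At most one real $\xi$ satisfies Eq.~\eqref{exc}. Consequently $S$ and $S+\omega$ differ by finitely many points, and $S'+\omega=S'$.
\end{lemma}

\begin{proof}
Take small intervals $U_1\ni\xi$ and $U_2\ni\omega$ such that $0\notin U_1$ and $U_1+U_2$ misses $S$. By convolution, there are nonzero $f\in\cV$ with spectrum in $U_1$, as close to $\xi$ as we wish. For such an $f$ and for $\spec\psi\subset U_2$, the spectrum of $L_\psi f$ lies both in $S$ and in $U_1+U_2$. Hence
\[
(\psi*D)f''+(\psi*b)f'=0.
\]
All the factors are entire functions, and $f'\not\equiv0$. Since $\omega\in\Sigma$, there is a $\psi$ for which the two coefficients are not both zero, and then $\psi*D\not\equiv0$.

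The ratio $f''/f'$ is therefore the same for all such $f$. Taking translates of $f$ shows that it is constant. Letting the spectrum of $f$ shrink to $\xi$ shows that the constant is $i\xi$. Thus $\psi*(b+i\xi D)=0$ for every $\psi$ with spectrum in $U_2$, which gives Eq.~\eqref{exc}.

If Eq.~\eqref{exc} held for two values of $\xi$, we would have $\omega\notin\Sigma$. The last assertions follow by using both $\omega$ and $-\omega$.
\end{proof}

\begin{lemma}\label{key}
Suppose that the model is not OU and that $S$ is infinite. Then $\Sigma\subset k\Z$ for some $k>0$, and $0\notin S'$. Moreover, there is an integer $\Delta$ such that
\begin{equation}\label{count}
\#\{\xi\in S:\hat p(\xi)\neq0\}\leq\Delta
\end{equation}
for every $p=p_\theta$ and every weak limit of such distributions.
\end{lemma}

\begin{proof}
We first show that $\Sigma$ has no accumulation point.

\medskip\noindent
(a) Let $S\neq\R$. If $S'$ is nonempty, it is a proper closed set whose group of periods contains $\Sigma$. That group is discrete, so $\Sigma\subset k\Z$ for some $k$.

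If $S'$ is empty and $0<\omega\in\Sigma$, then by Lemma \ref{shift} the set $S$ agrees on a right half-line with a nonempty, locally finite, $\omega$-periodic set $S_\infty$. For any $\omega'\in\Sigma$, the $\omega$-periodic sets $S_\infty$ and $S_\infty+\omega'$ agree on a half-line, and hence everywhere. Again $\Sigma$ lies in a discrete group of periods.

\medskip\noindent
(b) Let $S=\R$, and let $p$ be the density of some $p_\theta$. Suppose that a combination $A_2\partial^2+A_1\partial$ of the $L_a$ gives the zero functional in Lemma \ref{lie}. By Eq.~\eqref{wiener}, $(A_2p)''-(A_1p)'=0$. Since $A_2p$ and $A_1p$ are integrable, $(A_2p)'-A_1p=0$. With $g=p'/p$, it follows that
\[
D(x+a)g(x)+(D'-b)(x+a)
\]
has finite rank, that is, it is a finite sum of products of a function of $x$ and a function of $a$. Replace $(x,a)$ by $(x+y,a-y)$ and subtract. Then $D(x+a)[g(x)-g(x+y)]$ has finite rank for each $y$.

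Since $p$ is integrable, $g$ is not constant. For a suitable $y$ the bracket is thus nonzero for $x$ in an interval. The functions $D(x+\cdot)$ with $x$ in that interval span a finite-dimensional space, which contains all their derivatives. Hence $D$ satisfies a nontrivial linear DE with constant coefficients. Then $D(x+a)g(x)$ has finite rank, and the same argument applies to $D'-b$. So $\Sigma$ is finite.

\medskip
In both cases Lemma \ref{alg} applies. Choose $n+2$ constant-coefficient operators in $\fg$ of distinct orders, all at most $\Delta$. For each $\theta$, Lemma \ref{lie} gives a nonzero combination $q(\partial)$ with $\av{p_\theta,q(\partial)f}=0$ on $\cV$. By Eq.~\eqref{wiener}, $q(i\xi)\hat p_\theta(\xi)=0$ on $S$. This proves Eq.~\eqref{count}, which passes to weak limits.

Since $\hat p_\theta\neq0$ near the origin, $0\notin S'$. In particular case (b) does not occur, and (a) gives $\Sigma\subset k\Z$.
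\end{proof}

\subsubsection{Ensembles with stationary distributions}

\begin{proof}[Proof of Theorem 1]
If $b$ is affine, then
\begin{equation}\label{mean}
\frac{d\mu}{dt}=b(\mu)+H(w\mu+I).
\end{equation}
If also $D$ is a polynomial of degree at most two, then
\begin{equation}\label{var}
\frac{d\gamma}{dt}=(2b'+D'')\gamma+2D(\mu).
\end{equation}
In the OU case the distribution of $r(t)-\mu(t)$ does not depend on the input. Thus $\av\phi$ is a continuous function of $t$ and $\mu$, Lipschitz in $\mu$. This proves sufficiency.

For the converse, suppose that the output is not irreducible. We may assume that the model is not OU. We claim that $\cV$ consists of constants.

First, $S$ is finite. For each $\xi$, the function
\[
h\longmapsto\int e^{i\xi x}\pi_0(x)\exp\left(h\int_0^x\frac{ds}{D(s)}\right)dx
\]
is analytic on the given interval. The map $x\mapsto\int_0^xds/D$ is injective, so by uniqueness of the two-sided Laplace transform this function is not identically zero. Hence for any finite set of frequencies there is an $h$ for which $\hat\pi_h$ is nonzero at all of them.

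A nonexplosive, nondegenerate diffusion on $\R$ for which $\pi_h$ is integrable converges in distribution to the normalized $\pi_h$ from every initial distribution \cite{Kal}. By Eq.~\eqref{frame}, constant drives are approximated by protocols. The normalized $\pi_h$ is therefore a weak limit of distributions $p_\theta$. If $S$ were infinite, this would contradict Eq.~\eqref{count}.

Since $S$ is finite, $\overline\cV=\cV$ is the span of the $e_\xi$ with $\xi\in S$. Suppose that $0\neq\xi\in S$. The identities
\begin{equation}\label{Le}
Le_{\pm\xi}=\pm i\xi\,(b\pm i\xi D)e_{\pm\xi}
\end{equation}
show that $b$ and $D$ are finite sums of imaginary exponentials. Then $(b+h)/D$ is almost periodic, and its mean value is nonzero for all but one $h$. For those $h$, the function $\pi_h$ grows exponentially in one direction, contrary to the hypothesis. So $S=\{0\}$, and the claim is proved.

By Eq.~\eqref{bdd}, any element of $\cO$ with bounded $j$th derivative is now a polynomial of degree at most $j$. We apply this to the three outputs.

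\medskip\noindent
(a) For $\phi=x$, the function $P_tx$ is Lipschitz and hence affine. So is $b=\lim_{t\to0}(P_tx-x)/t$.

\medskip\noindent
(b) By (a), $b$ is affine. Since $\av{r^2}=\gamma+\mu^2$ and $\mu$ is bounded on bounded time intervals, we may take $\phi=x^2$. The function $v=\partial^2P_tx^2$ has polynomial growth and satisfies
\[
\partial_tv=Dv''+(2D'+b)v'+(D''+2b')v,\qquad v|_{t=0}=2.
\]
The Feynman--Kac formula gives $|v|\leq2e^{Ct}$. Hence $P_tx^2$ is a polynomial of degree at most two. So is $Lx^2=2D+2xb$, and so is $D$.

\medskip\noindent
(c) The Lipschitz function $\phi\in\cO$ would be affine, which is excluded. Thus the model must be OU.
\end{proof}

\subsubsection{Ensembles without stationary distributions}

\begin{proof}[Proof of Theorem 2]
Case (i) is Eq.~\eqref{mean}. In case (ii), put $Z_j=\av{e^{ij(kr+\varphi)}}$, so that $Z_0=1$. It\^o's formula gives
\begin{align}
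\frac{d\mu}{dt}&=c+h+mkd_1\,{\rm Im}\,Z_1,\label{ince1}\\
\frac{dZ_j}{dt}&=[ijk(c+h)-j^2k^2d_0]Z_j
+\frac{k^2d_1}{2}\,j\,[(m-j)Z_{j+1}-(m+j)Z_{j-1}].\label{ince2}
\end{align}
The equations for $1\leq j\leq m$ do not involve $Z_{m+1}$. With $h=H(w\mu+I)$ they form a closure of dimension $2m+1$.

In cases (iii) and (iv), consider the distribution modulo $2\pi/k$. It obeys the Fokker--Planck equation
\[
\partial_tp=\partial[(Dp)'-(b+h)p].
\]
In case (iii), the right side preserves the span of the $e_{jk}$ with $|j|<m$. Indeed, the coefficient leading from $j$ to $j\pm1$ contains the factor $j\pm1\mp m$. In case (iv), the right side annihilates constants. The initial distribution belongs to the respective space, and $d\mu/dt=\av b+h$. So the mean closes.

Conversely, suppose that $\mu$ is not irreducible and that $b$ is not affine. We take $\phi=x$.

{\it Step 1: local form of the coefficients.}
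Whether $S$ is finite or infinite, $0\notin S'$ by Lemma \ref{key}. By Lemma \ref{shift}, $S'$ then misses the whole group generated by $\Sigma$.

A bounded function with spectrum $\{\xi\}$ is a multiple of $e_\xi$. So for an isolated point $\xi$ of $S$ we have $e_\xi\in\cV$, and the transform of every element of $\cV$ is a multiple of the Dirac mass near $\xi$. The latter property passes to distributional limits. Since $\partial P_tx$ is bounded, Eq.~\eqref{bdd} shows that
\[
b'=\lim_{t\to0}\frac{\partial P_tx-1}{t}
\]
is in the distributional closure of $\cV$. Hence $\spec b\subset S$. Also $\spec b$ contains some $\xi\neq0$, since otherwise $b'$ would be constant.

Apply Eq.~\eqref{Le} with this $\xi$. For $\omega\in\Sigma$, each of $\omega\pm\xi$ is either outside $S$ or isolated in it. It follows that the transforms of $b$ and $D$ are multiples of the Dirac mass near every $\omega\in\Sigma$. We write $b_\omega$ and $D_\omega$ for the corresponding coefficients of $e_\omega$.

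Because $\spec b\subset S$, Eq.~\eqref{exc} now holds also when $\xi=0$ and $\omega\notin S$. We have thus obtained the following rule.

\medskip\noindent
$(*)$ For each $\omega\in\Sigma$ there is at most one $\xi\in S$ with $\xi+\omega\notin S$, and it satisfies $b_\omega+i\xi D_\omega=0$.
\medskip

{\it Step 2: finite $S$.}
For positive $\omega\in\Sigma$, the exceptional point in $(*)$ is $\max S$. So $S$ is a single arithmetic progression of step $\omega$. It is symmetric and contains $0$ and a nonzero point. Therefore $\Sigma=\{0,\pm k\}$ and $S=\{jk:|j|\leq m\}$ for some $k>0$ and $m\geq1$. The functions $b$ and $D$ are trigonometric polynomials of degree one, and $b_k=-imkD_k$. This is case (ii).

{\it Step 3: infinite $S$.}
By Lemma \ref{key}, $\Sigma$ generates a group $k\Z$. By Step 1, $b$ and $D$ have period $2\pi/k$. Each $P_t^hx$ is then $x$ plus a periodic function, so $S\subset k\Z$. Lemma \ref{shift} shows that $S$ and $S+k$ differ by finitely many points. As $S$ is infinite and symmetric, its complement in $k\Z$ is finite.

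Suppose that this complement is nonempty. It is symmetric and misses $0$, so it has at least two points. By $(*)$ it is a single progression of step $\omega$ for every positive $\omega\in\Sigma$. There is thus only one such $\omega$, namely $k$. But a symmetric progression of step $k$ in $k\Z$ contains $0$. Hence $S=k\Z$.

By Eq.~\eqref{count}, we can choose $p=p_\theta$ for which the set
\[
\Lambda=\{\xi\in k\Z:\hat p(\xi)\neq0\}
\]
has the largest possible cardinality. It is finite and symmetric, and it contains $0$. Appending $\tau_aP_s\tau_{-a}$ with small $s$ leaves $\Lambda$ unchanged, by continuity and maximality. Hence $\av{p,L_ae_\xi}=0$ for all $a$ and all $\xi\in k\Z\setminus\Lambda$. Taking Fourier coefficients in $a$, we get
\[
(b_\omega+i\xi D_\omega)\,\hat p(\xi+\omega)=0
\qquad(\xi\in k\Z\setminus\Lambda).
\]
For each positive $\omega\in\Sigma$, the set $\Lambda$ is therefore a single progression of step $\omega$, and $b_\omega+i(\min\Lambda-\omega)D_\omega=0$.

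If $\Lambda=\{0\}$, then $b_\omega=i\omega D_\omega$ for all $\omega\neq0$, which means $b=c+D'$. Otherwise $\Sigma=\{0,\pm k\}$ and $\Lambda=\{jk:|j|<m\}$ with $m\geq2$, and $b=c+mD'$.

It remains to identify $p_0$. As shown above, the span of the $e_\xi$ with $\xi\in\Lambda$ is invariant under the Fokker--Planck evolution on the circle. The protocol $\theta$ acts invertibly on this finite-dimensional space. It also acts injectively on signed measures, since a solution on the circle is analytic in $t>0$ and so cannot vanish at one time without vanishing at all times. Because $p_\theta$ modulo $2\pi/k$ lies in the space, so does $p_0$. We obtain case (iv) or (iii), respectively.
\end{proof}

\subsection{Finite populations}

For finite $N$ the input no longer acts by translations. Instead, different input values give infinitely many independent vector fields.

\begin{proof}[Proof of Theorem 3]
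Symmetrizing $p_0$ does not change $\mu$, so we assume that $p_0$ is invariant under permutations. Suppose that irreducibility fails for some $n$.

Let $P_t^I$ now be the evolution operator of Eq.~\eqref{model} for a step input $I$. Let $\cO$ be the closed complex span of $1$ and the $P_t^IR$ in the norm $\sup|f|/(1+|r|^4)$ on $\R^N$, and put $\cV=\cO\cap C_b^\infty$. Let $p$ be the smooth symmetric density at time $1$ under zero input. For a bounded continuous function $g$, define
\[
X_g=\sum_{j=1}^Ng(u_j)\frac{\partial}{\partial r_j}.
\]
The generators for the constant inputs $I$ and $0$ differ by $X_{g_I}$, where $g_I=H(\cdot+I)-H$.

{\it Step 1: a rank bound.}
Let $\mathcal T$ be the span of the functionals $f\mapsto\av{p,X_{g_I}f}$ on $\cV$. We claim that $\dim\mathcal T\leq n$.

Otherwise there are $I_0,\dots,I_n$ and real $f_0,\dots,f_n\in\cV$ for which the matrix $\av{p,X_{g_{I_j}}f_l}$ is invertible. After time $1$, apply the inputs $I_0,\dots,I_n,0$ for durations $s_0,\dots,s_n,\eta-\sum s_j$. The Jacobian of the final averages of the $f_l$ with respect to the $s_j$ tends to that matrix as $\eta\to0$. So for small $\eta$ these averages are injective on a small closed ball of durations. They separate antipodal points of its boundary by a fixed positive amount.

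Approximating the $f_l$ by combinations of generators of $\cO$, we find finitely many continuing inputs whose final values of $\mu$ have the separation property \eqref{anti}. The state of any system of dimension $n$ at time $1+\eta$ is continuous in the durations. By the Borsuk--Ulam theorem it agrees at two antipodal points. The system then has an error of at least half the separation, which contradicts the choice of $n$.

{\it Step 2: exponential vector fields.}
Consider the bounded continuous functions $g$ such that
\[
X_g(\cV+\mathbb CR)\subset\cO
\qquad\text{and}\qquad
(f\mapsto\av{p,X_gf})\in\mathcal T.
\]
They form a linear space $\mathcal G$ which is closed under bounded, locally uniform convergence.

The space $\mathcal G$ contains $g_I$. Indeed, for $f\in\cV+\mathbb CR$, the quotient $(P_t^If-P_t^0f)/t$ tends to $X_{g_I}f$ locally uniformly. It is uniformly bounded, because $f$ is Lipschitz and solutions with the same noise and starting point separate by $O(t)$ in $L^2$.

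Hence $\mathcal G$ contains all translates of $H'$ and all convolutions $\psi*H'$. For $\psi(x)=e_\zeta(x)e^{-x^2/l}$ and $l\to\infty$, these convolutions tend boundedly and locally uniformly to $e_\zeta\int H'e_{-\zeta}$. By the hypothesis on $H'$ and by closure, $e_\zeta\in\mathcal G$ for every real $\zeta$.

{\it Step 3: all symmetric exponentials are observable.}
Put $E_\xi=\sum_je^{i\xi u_j}$. Then $E_\xi=NX_{e_\xi}R\in\cV$, and
\begin{equation}
X_{e_\zeta}E_\xi=\frac{iw\xi}{N-1}\,(E_\zeta E_\xi-E_{\zeta+\xi}).
\end{equation}
By the Leibniz rule, $X_{e_\zeta}(E_{\xi_1}\cdots E_{\xi_l})$ equals
\[
\frac{iw(\xi_1+\dots+\xi_l)}{N-1}\,E_\zeta E_{\xi_1}\cdots E_{\xi_l}
\]
plus a combination of products with $l$ factors. Induction on $l$, with continuity used when the sum of the frequencies is zero, shows that every product of the $E_\xi$ lies in $\cV$. By inclusion--exclusion, so does
\[
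\sum_\sigma\exp\Big(i\sum_{j=1}^N\xi_ju_{\sigma(j)}\Big),
\]
where $\sigma$ runs over all permutations. The linear map $r\mapsto u$ commutes with permutations and is invertible, its eigenvalues being $w$ and $-w/(N-1)$. Thus $\cV$ contains the symmetrization of every plane wave on $\R^N$.

{\it Step 4: contradiction.}
Let $g$ be a finite combination of the $e_\zeta$, and suppose that $\av{p,X_gf}=0$ on $\cV$. The tempered distribution ${\rm div}(pX_g)$ is symmetric, so by Step 3 its Fourier transform vanishes. Since $u_j$ does not depend on $r_j$, we get
\[
0={\rm div}(pX_g)=X_gp.
\]
By Steps 1 and 2, the functions $X_{e_\zeta}p$ therefore span at most $n$ dimensions.

The set where $\nabla p\neq0$ is open and nonempty. Choose $n+1$ points $r^{(0)},\dots,r^{(n)}$ in it such that all the numbers $u_j(r^{(l)})$ are distinct. The functions
\[
\zeta\longmapsto X_{e_\zeta}p(r^{(l)})
=\sum_j\frac{\partial p}{\partial r_j}(r^{(l)})\,e^{i\zeta u_j(r^{(l)})},
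\qquad 0\leq l\leq n,
\]
are nonzero and have disjoint sets of frequencies. They are linearly independent, so the span has dimension at least $n+1$. This is a contradiction.
\end{proof}

\section{Discussion}

We first return to the main example of Ref.~\cite{H07}, namely $F(x)=-\lambda x$ and $G(x)=x$, with $\alpha,\beta,\lambda>0$. For $N=\infty$, Eqs.~\eqref{mean} and \eqref{var} are the limits of the AMM equations for $\mu$ and $\gamma$, and they are exact at any noise strength. Theorem 1(c) shows that this success does not extend to the distribution. No smoothly parametrized family, $q$-Gaussian or otherwise, with finitely many parameters obeying DEs of the form \eqref{sys} follows the ensemble under all inputs from an initial distribution with finite fourth moment. For finite $N$ and $w\neq0$, Theorem 3 shows that no enlargement of the AMM is exact even for $\mu$.

Some nonlinearity of the gain is needed for the last statement. For the same $F$ and $G$ with $H(x)=x$, It\^o's formula gives the exact equations
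\begin{align}
\frac{d\mu}{dt}&=\Big(-\lambda+\frac{\alpha^2}2+w\Big)\mu+I,\\
\frac{d\gamma}{dt}&=2(\alpha^2-\lambda)\gamma+\frac{2w}{N-1}(N\rho-\gamma)+\alpha^2\mu^2+\beta^2,\\
\frac{d\rho}{dt}&=(\alpha^2-2\lambda+2w)\rho+\frac{\alpha^2(\gamma+\mu^2)+\beta^2}{N}.
\end{align}
The first two agree with Eqs.~(53) and (54) of Ref.~\cite{H07}. Equation (55) there has the additional term $\alpha^2(\rho-\gamma/N)$, which vanishes in the asynchronous state.

For the bistable function $F(x)=x-x^3$ with additive noise, Theorem 1 shows that the mean of the infinite ensemble is irreducible. This holds when the ensemble starts in a stationary state, so it is not caused by an initial transient. Nor is it caused by strong modulation, since the interval $\mathcal J$ of drives in Lemma \ref{rank} may be arbitrarily short.

The periodic families of Theorem 2 are best read as phase models. For example, let $\alpha,\beta>0$ and
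\[
F(x)=c+A\sin2x,\qquad G(x)=\cos x.
\]
For $N=\infty$, the mean closes for every initial distribution with finite fourth moment exactly when
\begin{equation}
\frac{4A}{\alpha^2}=2m+1,\qquad m=0,1,2,\dots.
\end{equation}
At these values, $2m+1$ variables suffice by Eqs.~\eqref{mean}, \eqref{ince1} and \eqref{ince2}. When $4A/\alpha^2$ is a negative odd integer, closure holds only on a special invariant family of distributions, as in the Ott--Antonsen reduction. At all other values it holds for none of these initial distributions.

With additive noise alone, Theorem 2 admits only affine drifts. In particular, consider uncoupled rotators with $F(x)=c+A\sin x$, $A\neq0$, and $\beta>0$. Their order parameter $\av{e^{ir}}$ does not close, since one more equation would then give $\mu$. Thus the exact reductions of the noiseless rotators \cite{WS,OA} have no finite-dimensional replacement under additive Gaussian noise, however weak it is.

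\section{Conclusion}

We have classified the exact closures of the generalized rate-code model within classes I and II. For an infinite ensemble with stationary distributions, the conditions are as follows:

\noindent
(i) an affine It\^o drift, for the mean;

\noindent
(ii) in addition a diffusion coefficient of degree at most two, for the mean and variance;

\noindent
(iii) the OU process, for the mean and a nonaffine Lipschitz readout.

\noindent
Without stationary distributions, the mean closes in three further periodic families and in no other case. A finite coupled ensemble with a standard sigmoid gain has no exact closure.

Two limitations should be noted. The noise must be bounded away from zero on the whole line, so the half-line models of Ref.~\cite{H07} with $\beta=0$ are not covered, and neither are neurons with a reset. Also, we have proved that the error of every $n$-dimensional description is bounded below, but we have not estimated the bound. It may be very small, which is consistent with the good numerical performance of the AMM. Its dependence on $n$, on $N$ and on the noise strength remains to be determined.

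\end{document}
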